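\documentclass[12pt,reqno]{amsart}
\usepackage{amssymb,amsmath}
\usepackage[hidelinks]{hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}
\newcommand{\ee}{\mathbb E}
\newcommand{\pp}{\mathbb P}
\newcommand{\qq}{\mathbb Q}
\newcommand{\rr}{\mathbb R}
\newcommand{\TT}{\mathbb T^d}
\newcommand{\FF}{\mathcal F}
\newcommand{\HH}{\mathcal H}
\newcommand{\KK}{\mathcal K}
\newcommand{\NN}{\mathcal N}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Ent}{Ent}

\title[Stochastic heat equations with a measurable noise coefficient]{Strong solutions and transportation inequalities for stochastic heat equations with a measurable noise coefficient of small local oscillation}
\author{Claude}
\date{Autonomous unpublished manuscript}

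\begin{document}
\maketitle

\noindent{\bf Abstract.}
We consider systems of stochastic heat equations on the torus of dimension $d\ge3$, driven by a Gaussian noise which is white in time and has a Riesz-type spatial covariance of order $\kappa\in(0,2)$. The drift is bounded and Borel. The noise coefficient is bounded, coercive and Borel, and its oscillation over small balls is below a positive threshold. It may therefore be any uniformly continuous coefficient of this kind, and it may also be nowhere continuous. We construct strong solutions which, in negative Sobolev norms, are Lipschitz in the initial value and satisfy Talagrand's $T_2$ inequality on path space. Pathwise uniqueness holds if in addition the coefficients have some positive regularity in the $L^1$ sense, the threshold then depending on that regularity. This covers H\"older coefficients of every order and coefficients of bounded variation with small jumps.

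\section{Introduction}

This paper is concerned with strong solvability and with Talagrand's $T_2$ inequality for the following system on $\TT=\rr^d/\mathbb Z^d$, $d\ge3$, whose coefficients need not be continuous:
\begin{equation}\label{SPDE}
\begin{cases}
\partial_tu(t,x)=\Delta u(t,x)+\sigma(u(t,x))\dot F(t,x)+b(u(t,x)),& t\ge0,\ x\in\TT,\\
u(0,x)=\varphi(x).
\end{cases}
\end{equation}
Here $u$ takes values in $\rr^m$ and $\varphi\in E:=C(\TT;\rr^m)$. We use the following conditions, where $K\ge1$ and $\omega,\gamma\in(0,1]$. The third is needed only for uniqueness.
\begin{itemize}
\item[(C1).] The maps $\sigma:\rr^m\to\rr^{m\times m}$ and $b:\rr^m\to\rr^m$ are Borel, and
\[
|\sigma(a)|+|b(a)|\le K,\qquad \sigma(a)\xi\cdot\xi\ge K^{-1}|\xi|^2,\qquad a,\xi\in\rr^m.
\]
\item[(C2).] There is $r_0>0$ such that $|\sigma(a)-\sigma(a')|\le\omega$ whenever $|a-a'|\le r_0$.
\item[(C3).] Uniformly in $a_0\in\rr^m$ and $|h|\le1$,
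\[
\int_{|a-a_0|\le1}\big(|\sigma(a+h)-\sigma(a)|+|b(a+h)-b(a)|\big)\,da=O(|h|^\gamma).
\]
\end{itemize}
A uniformly continuous $\sigma$ satisfies (C2) for every $\omega$. For $m=1$, the function $\sigma=1+\omega\mathbf 1_A$ satisfies (C2) for every Borel set $A$. Condition (C3) holds for $\gamma$-H\"older functions and, with $\gamma=1$, for functions of bounded variation.

We work on a filtered probability space $(\Omega,\FF,\{\FF_t\},\pp)$ satisfying the usual conditions. The noise $F=(F^1,\dots,F^m)$ is adapted, and its increments after time $t$ are independent of $\FF_t$. Its components are independent, centered and Gaussian, with
\[
\ee\,F^i(\phi)^2=\int_0^\infty\|\phi(s,\cdot)\|_\HH^2\,ds,\qquad \|h\|_\HH^2:=\sum_{k\in\mathbb Z^d}\lambda_k|\hat h(k)|^2 .
\]
Throughout, the spectrum $\lambda_k=\lambda_{-k}$ satisfies the following hypothesis.
\begin{itemize}
\item[$(H_\kappa)$.] For some $\kappa\in(0,2)$, $\ K^{-1}(1+|k|)^{\kappa-d}\le\lambda_k\le K(1+|k|)^{\kappa-d}$.
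\end{itemize}
The basic example is the periodic version of the Riesz covariance $|x|^{-\kappa}$.

Let $P_t=e^{t\Delta}$, with kernel $G_t$, and write $u_t=u(t,\cdot)$. A solution of \eqref{SPDE} is a continuous adapted field such that
\[
u_t=P_t\varphi+\int_0^tP_{t-s}\big(\sigma(u_s)F(ds)\big)+\int_0^tP_{t-s}b(u_s)\,ds,
\]
with the stochastic integral of J. Walsh \cite{Walsh} and R. Dalang \cite{Dal}. It is \emph{strong} if it is adapted to the completed filtration of $F$. \emph{Pathwise uniqueness} means that two solutions with the same filtration, noise and initial value coincide.

A probability measure $\mu$ on a Polish metric space satisfies the $T_2$ inequality with constant $C$ if, for every probability measure $Q$,
\[
W_2^2(Q,\mu)\le2C\,H(Q|\mu).
\]
Here $W_2$ is the quadratic Wasserstein distance and $H$ is the relative entropy. M. Talagrand \cite{Tal} proved this for Gaussian measures, and D. Feyel and A. S. \"Ust\"unel \cite{FU} for Wiener measure. H. Djellout, A. Guillin and L. Wu \cite{DGW} treated diffusions by a Girsanov coupling. For stochastic heat equations with space-time white noise, see D. Khoshnevisan and A. Sarantsev \cite{KS} and S. Shang and T. Zhang \cite{SZ,SZ2}. Our starting point is the work of S. Shang and R. Wang \cite{SW}, who obtained $T_2$ under the uniform metric for colored noise on $[0,1]^d$. These papers on the heat equation take $\sigma$ Lipschitz, in order to compare two solutions driven by the same noise.

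Without that assumption, even strong solvability is in question. M. Barlow \cite{Bar} found one-dimensional stochastic differential equations with a continuous non-degenerate diffusion coefficient and no strong solution. For scalar heat equations with Riesz-type noise, L. Mytnik, E. Perkins and A. Sturm \cite{MPS} proved pathwise uniqueness when $\sigma$ is H\"older of order $\gamma>(1+\kappa)/2$. T. Rippl and A. Sturm \cite{RS} lowered this to $\gamma>1/2+\kappa/4$. For space-time white noise, L. Mytnik and E. Perkins \cite{MP} obtained $\gamma>3/4$, and P.-S. Li, J. Xiong and X. Yang \cite{LXY} reached $\gamma=3/4$. These results allow $\sigma$ to vanish. For non-degenerate H\"older coefficients and space-time white noise, Y. Han \cite{Han1,Han2} proved uniqueness in law; the argument of \cite{Han2} uses a cancellation in spatial averages. K. Dareiotis, T. Holland and K. L\^e \cite{DHL} treated irregular drifts with a regular $\sigma$.

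We show that for colored noise in dimension $d\ge3$, a coercive $\sigma$ need not be continuous at all. Under (C1) and (C2) with $\omega$ small, \eqref{SPDE} has strong solutions which are Lipschitz in $\varphi$ and satisfy $T_2$, in negative Sobolev norms (Theorem \ref{main1}). If (C3) also holds and $\omega$ is small in terms of $\gamma$, they are pathwise unique (Theorem \ref{main2}). We do not prove uniqueness under (C1) and (C2) alone, and we do not treat large jumps. Our metric is weaker than the uniform metric and our boundary condition is periodic, so the theorem of \cite{SW} is not a special case.

The main new estimate is Proposition \ref{key}. Colored noise sees its coefficient only through spatial averages. If $J$ is the derivative of $u$ in the initial value, we bound spatial averages of $\sigma'(u)J$ by the oscillation of $\sigma$, independently of the size of $\sigma'$. Near each point we replace $J$ by a Malliavin derivative in a localized direction. The spatial average then becomes the trace term of a Skorokhod integral. The Skorokhod isometry bounds it by the effect of a perturbation near one point on an observation near \emph{another} point, and this effect is small. The resulting inequality between two scales closes an induction.

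Several ideas are borrowed. Trading a variation of the initial value for a Malliavin derivative and a small remainder follows M. Hairer and J. Mattingly \cite{HM}, and the two-scale inequality is of Lasota--Yorke type \cite{LY}. Averaging along an irregular path as a source of regularity is the theme of \cite{CG}. Strong solutions are obtained by the compactness method of \cite{DMN,MBP}, and Section 4 refines the freezing method of \cite{FP}.

Section 2 contains estimates for stochastic convolutions, and Section 3 treats the linearized equation. Section 4 concerns the distribution of the solution. The main results are stated and proved in Section 5. Facts about weights are collected in the Appendix.

\section{Stochastic integrals and moment estimates for the stochastic convolution}

\subsection{Stochastic integrals with respect to the noise}

Set
\[
\beta=1-\frac\kappa2,\qquad \nu=\frac{d-\kappa}2,\qquad\text{and fix }\ 0<\alpha<\frac{\kappa\wedge1}2 .
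\]
Then $\alpha+\beta<1$ and $\nu-d/2=\beta-1$. Since $d\ge3$, also $\nu\ge\beta+1/2$.

Constants $C,c$, and those implicit in $\asymp$, depend only on $d,m,\kappa,K,\alpha$. Constants $C'$ may also depend on $T,\omega,r_0$. Subscripts indicate further dependence. We write $\|\cdot\|_p$ for the norm of $L^p(\Omega)$, and $H^s$ for the Sobolev spaces on $\TT$. By Parseval's identity, for fixed $s,t>0$,
\begin{equation}\label{sob}
\|h\|_{H^{-s}}^2\ \text{ is equivalent to }\ \int_0^t\theta^{s-1}\|P_\theta h\|_{L^2}^2\,d\theta .
\end{equation}
Our path space is $X_T=C([0,T];H^{-1-\alpha})\cap L^2(0,T;H^{-\alpha})$, with norm
\[
\|v\|_{X_T}^2=\sup_{t\le T}\|v_t\|_{H^{-1-\alpha}}^2+\int_0^T\|v_t\|^2_{H^{-\alpha}}\,dt .
\]

By $(H_\kappa)$, the norm of $\HH$ is equivalent to that of $H^{-\nu}$. The Cameron--Martin space of $F$ is $L^2(\rr_+;\KK)$, where $\|g\|_\KK^2=\sum_k\lambda_k^{-1}|\hat g(k)|^2\asymp\|g\|_{H^\nu}^2$. We denote its norm by $\|\cdot\|_{CM}$, and the Malliavin derivative along the shift $F\mapsto F+g$ by $D_g$.

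\begin{lemma}\label{div}
Let $\mu$ be a probability measure on $\TT$. Let $y\mapsto g^y$ and $y\mapsto A(y)$ be bounded measurable maps into the Cameron--Martin space and into $\mathbb D^{1,2}\cap L^4(\Omega)$, respectively. Then
\begin{align*}
\Big\|\int D_{g^y}A(y)\,\mu(dy)\Big\|_2\le{}&3\int\|A(y)\|_4\|g^y\|_{CM}\,\mu(dy)\\
&+\Big(\iint\|D_{g^z}A(y)\|_2^2\,\mu(dy)\mu(dz)\Big)^{1/2}.
\end{align*}
\end{lemma}

\begin{proof}
Let $U=\int A(y)g^y\mu(dy)$, and let $\delta$ be the Skorokhod integral. By \cite[Section 1.3]{Nu},
\begin{gather*}
\delta(U)=\int A(y)\delta(g^y)\,\mu(dy)-\int D_{g^y}A(y)\,\mu(dy),\\
\ee\,\delta(U)^2=\ee\|U\|_{CM}^2+\iint\ee\big[D_{g^z}A(y)\,D_{g^y}A(z)\big]\mu(dy)\mu(dz).
\end{gather*}
Now use Cauchy--Schwarz and $\|\delta(g)\|_4\le2\|g\|_{CM}$.
\end{proof}

\subsection{Moment estimates in terms of spatial averages}

\begin{lemma}\label{Hnorm}
For bounded $h$, $x\in\TT$ and $0<r\le2$,
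\[
\|G_r(x-\cdot)h\|_\HH^2\le Cr^{-d/2}\int_0^r\rho^{\nu-1}P_{r-\rho}|P_\rho h|^2(x)\,d\rho\le Cr^{\beta-1}P_r|h|^2(x).
\]
\end{lemma}

\begin{proof}
By Jensen's inequality, $q(\rho)=P_{r-\rho}|P_\rho h|^2(x)$ is non-increasing. This gives the second inequality.

Let $p_t$ be the heat kernel on $\rr^d$. For $\theta\le2$ put $\rho=r\theta/(r+\theta)$ and $z'=x+r(z-x)/(r+\theta)$. Then
\[
p_\theta(z-y)p_r(x-y)=p_{r+\theta}(x-z)p_\rho(z'-y).
\]
So $P_\theta(G_r(x-\cdot)h)$ is the periodization of $z\mapsto p_{r+\theta}(x-z)P_\rho h(z')$. By Cauchy--Schwarz in the periodizing sum, its squared $L^2$ norm is at most
\[
\|G_{r+\theta}\|_\infty\int_{\rr^d}p_{r+\theta}(x-z)|P_\rho h(z')|^2dz\le C(r+\theta)^{-d/2}q(\rho).
\]
Insert this in \eqref{sob} with $s=\nu$ and $t=2$, and use $\rho\ge(r\wedge\theta)/2$. The range $\theta\le r$ gives the asserted bound. The range $\theta>r$ contributes at most $Cr^{\nu-d/2}q(r/2)$, which obeys the same bound because $q$ is monotone.
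\end{proof}

\begin{proposition}\label{conv}
Let $Z,B$ be predictable fields with bounded second moments, and let
\[
N_t=\int_0^tP_{t-s}(Z_sF(ds))+\int_0^tP_{t-s}B_s\,ds.
\]
For $t,\theta\le1$, with $r=t-s+\theta$, we have pointwise on $\TT$
\begin{equation}\label{point}
\ee|P_\theta N_t|^2\le C\int_0^tr^{-d/2}\int_0^r\rho^{\nu-1}P_{r-\rho}\ee\big(|P_\rho Z_s|^2+t|P_\rho B_s|^2\big)\,d\rho\,ds .
\end{equation}
Moreover, for $t\le1$,
\begin{equation}\label{energy}
\ee\|N\|_{X_t}^2\le C\,\ee\int_0^t\big(\|Z_s\|_{H^{-\alpha-\beta}}^2+t\|B_s\|_{H^{-\alpha-\beta}}^2\big)\,ds .
\end{equation}
\end{proposition}

\begin{proof}
Inequality \eqref{point} follows from the It\^o isometry and Lemma \ref{Hnorm}. For the drift we use $|P_rB(x)|^2\le\lambda_0^{-1}\|G_r(x-\cdot)B\|_\HH^2$.

By \eqref{sob} and Lemma \ref{Hnorm}, the squared Hilbert--Schmidt norm of $g\mapsto Zg$ from $\KK$ to $H^{-1-\alpha}$ is at most
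\[
C\int_0^1r^{\alpha-d/2}\int_0^r\rho^{\nu-1}\|P_\rho Z\|_{L^2}^2\,d\rho\,dr\le C\|Z\|_{H^{-\alpha-\beta}}^2,
\]
because $\alpha<d/2-1$. So \eqref{energy} is the usual energy inequality for the linear heat equation in $H^{-1-\alpha}$.
\end{proof}

We shall use \eqref{point} together with the following bound, valid since $\nu>\beta+\alpha/2$:
\begin{equation}\label{int}
r^{-d/2}\int_0^r\rho^{\nu-1}(\rho\wedge s)^{-\beta-\alpha/2}d\rho\le Cr^{\beta-1}(r\wedge s)^{-\beta-\alpha/2}.
\end{equation}

Under (C1), every solution has the form
\begin{equation}\label{z}
z_t=P_t\varphi+\int_0^tP_{t-s}(Z_sF(ds))+\int_0^tP_{t-s}B_s\,ds,
\end{equation}
where $Z,B$ are predictable, $|Z|+|B|\le K$ and $Z\xi\cdot\xi\ge K^{-1}|\xi|^2$. For such fields, Burkholder's inequality and Lemma \ref{Hnorm} give
\begin{equation}\label{incr}
\ee\big[|z_t(x)-P_{t-s}z_s(x)|^p\,\big|\,\FF_s\big]\le C_p(t-s)^{p\beta/2},\qquad 0\le t-s\le1 .
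\end{equation}
By the standard Kolmogorov argument, $z_t-P_t\varphi$ has uniformly bounded moments in a H\"older space on $[0,T]\times\TT$. By \eqref{incr} and Chebyshev's inequality, we can fix $t_0\in(0,\omega^2]$, depending only on $d,m,\kappa,K,\omega,r_0$, such that under (C1) and (C2)
\begin{equation}\label{osc}
\ee\big[|\sigma(z_t(x))-\sigma(P_{t-s}z_s(x))|^4\,\big|\,\FF_s\big]\le(2\omega)^4,\qquad 0\le t-s\le t_0 .
\end{equation}

\section{Moment estimates for the linearized equation}

In this section $\sigma$ and $b$ satisfy (C1) and (C2) and are, in addition, smooth with bounded derivatives. The final estimates will not depend on these derivatives.

In this case \eqref{SPDE} has a unique solution $u=u^\varphi$, which is differentiable in $\varphi$ and in the Malliavin sense; see \cite{Dal,SS}. Let $J_{s,t}\psi$ solve the linearized equation
\[
\partial_tJ=\Delta J+(\sigma'(u)J)\dot F+b'(u)J,\qquad J_{s,s}\psi=\psi\in E,
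\]
and write $J_t=J_{0,t}$. Then $J_t\psi$ is the derivative of $u_t^\varphi$ in the direction $\psi$, and
\begin{equation}\label{mall}
D_gu_t=\int_0^tJ_{s,t}(\sigma(u_s)g_s)\,ds .
\end{equation}
Estimates for $J_t\psi$ that are uniform in $\varphi$ also apply, conditionally on $\FF_s$, to $J_{s,s+t}\psi$ for $\FF_s$-measurable $\psi$. Put
\[
\Phi=(\sigma,\omega b),\qquad Y_t=\Phi'(u_t)J_t\psi,\qquad N_t=J_t\psi-P_t\psi .
\]
Since $t_0\le\omega^2$, Proposition \ref{conv} applies to $N_t$ for $t\le t_0$, with both terms on its right-hand sides dominated by the corresponding term in $Y$.

The local $H^{-\alpha}$ norm of $h$ at the point $x$ and the scale $\sqrt t$ is defined by
\[
[h]_t^2(x)=\int_0^t\Big(\frac\theta t\Big)^\alpha\big(w_t*|P_\theta h|^2\big)(x)\frac{d\theta}\theta,\qquad w_t(x)=t^{-d/2}\Big(1+\frac{|x|}{\sqrt t}\Big)^{-2d-12}.
\]
Its properties (a)--(e) are listed in Lemma \ref{weights}. We say that $S(t,\eps)$ holds if
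\[
\|P_tY_t(x)\|_2\le\eps\,t^{-\beta/2}[\psi]_t(x)\qquad\text{for all }\varphi,\psi\in E,\ x\in\TT .
\]

\subsection{From spatial averages to the flow}

\begin{lemma}\label{flow}
There is $\eps_0=\eps_0(d,m,\kappa,K,\alpha)>0$ with the following property. Let $\eps\le\eps_0$ and $t\le t_0$, and suppose that $S(\rho,\eps)$ holds for all $\rho\le t/2$. Then for $0<\theta\le s\le t$ and $\rho>0$,
\begin{align}
\ee|P_\theta N_s|^2&\le C\eps^2(s/\theta)^{\alpha/2}[\psi]_s^2,\label{N}\\
\ee|P_\rho Y_s|^2&\le C\eps^2s^{\alpha/2}(\rho\wedge s)^{-\beta-\alpha/2}P_{(\rho-s/2)_+}[\psi]_s^2 .\label{Y}
\end{align}
\end{lemma}

\begin{proof}
Let $\eta>0$ and $U_s=[\psi]_s^2+\eta$. The supremum $M$ of
\[
(\theta/s)^{\alpha/2}\,\ee|P_\theta N_s(x)|^2/U_s(x)
\]
over $\theta\le s\le t$ and $x\in\TT$ is finite. For $\rho\le s/2$, apply $S(\rho,\eps)$ from time $s-\rho$. By (a)--(c),
\begin{align*}
\ee|P_\rho Y_s|^2&\le2\eps^2\rho^{-\beta}\big([P_{s-\rho}\psi]_\rho^2+\ee[N_{s-\rho}]_\rho^2\big)\\
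&\le C\eps^2(1+M)\rho^{-\beta}(s/\rho)^{\alpha/2}U_s .
\end{align*}
For $\rho>s/2$ use $|P_\rho Y_s|^2\le P_{\rho-s/2}|P_{s/2}Y_s|^2$. This proves \eqref{Y} with $(1+M)U_s$ in place of $[\psi]_s^2$.

Insert this bound in \eqref{point} at a time $\tau\in[\theta,t]$, so that $r=\tau-s+\theta$. By (c), $P_{r-\rho}P_{(\rho-s/2)_+}U_s\le C(\tau/s)^\alpha U_\tau$. Hence, by \eqref{int},
\[
\ee|P_\theta N_\tau|^2\le C\eps^2(1+M)U_\tau\;\tau^\alpha\int_0^\tau s^{-\alpha/2}r^{\beta-1}(r\wedge s)^{-\beta-\alpha/2}ds .
\]
The integral over $s\le\tau/2$ is at most $C\tau^{-\alpha}$, because $\alpha+\beta<1$. The integral over $s>\tau/2$ is at most $C(\tau\theta)^{-\alpha/2}$. Thus $M\le C\eps^2(1+M)$, and $M\le2C\eps^2$ if $\eps_0$ is small. Let $\eta\to0$.
\end{proof}

\subsection{The estimate of spatial averages}

\begin{proposition}\label{key}
There are $\Lambda\ge1$ and $\omega_0\in(0,\eps_0/\Lambda]$, depending only on $d,m,\kappa,K,\alpha$, such that if $\omega\le\omega_0$, then $S(t,\Lambda\omega)$ holds for every $t\le t_0$.
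\end{proposition}

\begin{proof}
Write $\eps=\Lambda\omega$, and assume $\omega\le\eps\le\eps_0$. The constants are chosen in Step 4.

\emph{Step 1: small times.} In this step $C_\Phi$ may depend on $\omega$ and $\|\Phi'\|_\infty$. By Lemma \ref{Hnorm},
\[
\ee|J_t\psi|^2\le2|P_t\psi|^2+C_\Phi\int_0^t(t-s)^{\beta-1}P_{t-s}\ee|J_s\psi|^2ds .
\]
With $U_s$ as above, let $M$ be the supremum of $\ee|J_s\psi|^2/U_s$ over $s\le t$ and $x$. By (b) and (c), $M\le C+C_\Phi t^\beta M$. So $\|P_tY_t\|_2\le C_\Phi[\psi]_t$ for small $t$. Therefore $S(t,\eps)$ holds for all $t$ below some $t_\Phi>0$.

It now suffices to prove $S(t,\eps)$ for a given $t\le t_0$, assuming $S(s,\eps)$ for all $s\le t/2$. Lemma \ref{flow} is then available up to time $t$. Let $L\ge2$ and set
\[
\rho=L^{-12}t,\qquad t'=t-\rho,\qquad \ell=L^{-5}\sqrt t=L\sqrt\rho,\qquad \bar\psi=P_{t'}\psi .
\]
Fix a smooth $\chi:\rr^d\to[0,1]$ equal to $1$ on the unit ball and supported in the ball of radius $2$. Let $\chi_y=\chi((\cdot-y)/\ell)$.

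\emph{Step 2: localized directions.} Let $\bar\sigma_s=\sigma(P_s\varphi)$. We construct deterministic $g^y$, vanishing after time $t'$, such that
\begin{gather}
t\|g^y\|_\infty+t^{\beta/2}\|g^y\|_{CM}\le C_L|\bar\psi(y)|,\label{g1}\\
\Big\|\int_0^{t'}P_{t'-s}(\bar\sigma_sg^y_s)\,ds-\chi_y\bar\psi(y)\Big\|_\infty\le L^{-6}|\bar\psi(y)| .\label{g2}
\end{gather}
The function $h_s=(\chi_y-s\Delta\chi_y)\bar\psi(y)/t'$ satisfies
\[
\int_0^{t'}P_{t'-s}h_s\,ds=\chi_y\bar\psi(y),\qquad \|h\|_\infty\le CL^{10}|\bar\psi(y)|/t.
\]
Let $\{\zeta_i\}$ be a nonnegative smooth partition of unity on $\TT$, formed by the translates of a fixed bump scaled to a mesh $\varrho=1/n$. Define
\[
g_s^y=\sum_i\zeta_i\,g_{s,i},\qquad g_{s,i}=\Big(\int\zeta_i\bar\sigma_s\Big)^{-1}\int\zeta_ih_s .
\]
By coercivity the inverses exist and $|g_{s,i}|\le K\|h\|_\infty$. Each term of
\[
\bar\sigma_sg_s^y-h_s=\sum_i\zeta_i(\bar\sigma_sg_{s,i}-h_s)
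\]
has integral zero and support of diameter at most $C\varrho$. The gradient bound for $G_r$ therefore gives $|P_r(\bar\sigma_sg^y_s-h_s)|\le C\|h\|_\infty\varrho/\sqrt r$. So \eqref{g2} holds for a suitable $\varrho\asymp L^{-16}\sqrt t$. At most $C_L$ of the $g_{s,i}$ are nonzero, and $\|\zeta_i\|_\KK\le C\varrho^{\kappa/2}$. This gives \eqref{g1}.

\emph{Step 3: replacing $J$ by a Malliavin derivative.} Put $\eta=L^{-6}+C_L\eps$, with $C_L$ large enough. Define $R^z$ by
\[
D_{g^z}u_{t'}=\chi_z\bar\psi(z)+R^z .
\]
By \eqref{mall}, $R^z$ is the sum of the error in \eqref{g2} and of
\[
\int_0^{t'}P_{t'-s}\big((\sigma(u_s)-\bar\sigma_s)g_s^z\big)ds+\int_0^{t'}(J_{s,t'}-P_{t'-s})(\sigma(u_s)g_s^z)\,ds .
\]
We bound the first integral by \eqref{osc}. For the second, \eqref{N} and Jensen's inequality give
\begin{equation}\label{Nsup}
\ee|P_\theta N_s|^2\le C\eps^2(t/\theta)^{\alpha/2}\|\psi\|_\infty^2,\qquad s,\theta\le t,
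\end{equation}
for every initial direction $\psi$. Together with \eqref{g1} this yields
\begin{equation}\label{R}
\sup_y\ee[R^z]_\rho^2(y)\le C\eta^2|\bar\psi(z)|^2 .
\end{equation}

Next we claim that
\begin{equation}\label{loc}
\ee\big[J_{t'}\psi-\chi_y\bar\psi(y)\big]_\rho^2(y)\le C\eta^2[\psi]_t^2(y).
\end{equation}
The function in brackets is $N_{t'}+(1-\chi_y)\bar\psi(y)+(\bar\psi-\bar\psi(y))$. For the first term use \eqref{N}. For the second use (a), (b) and $\int_{|x|>\ell}w_\rho\le CL^{-12}$. By (a), the third contributes at most
\[
C\int w_\rho(y-x)|\bar\psi(x)-\bar\psi(y)|^2dx\le C(\rho/t)[\psi]_t^2(y).
\]
Indeed, on $|x-y|\le\sqrt t$ we use the gradient bound in (b) and property (d). On the complement we use $w_\rho\le C(\rho/t)w_t$ together with (b) and (c). This proves \eqref{loc}.

Now let
\[
A(y)=P_\rho\big(\Phi(u_t)-\Phi(P_t\varphi)\big)(y),\qquad \mathcal L_yh=P_\rho\big(\Phi'(u_t)J_{t',t}h\big)(y).
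\]
By \eqref{osc}, $\|A(y)\|_4\le C\omega$. By $S(\rho,\eps)$, we have $\ee|\mathcal L_yh|^2\le\eps^2\rho^{-\beta}\ee[h]_\rho^2(y)$ for $\FF_{t'}$-measurable $h$. Also
\[
P_\rho Y_t(y)=\mathcal L_yJ_{t'}\psi,\qquad D_{g^z}A(y)=\mathcal L_yD_{g^z}u_{t'} .
\]
So \eqref{R} and \eqref{loc} give
\begin{align}
\|P_\rho Y_t(y)-D_{g^y}A(y)\|_2&\le C\eps\rho^{-\beta/2}\eta\,[\psi]_t(y),\label{diag}\\
\|D_{g^z}A(y)\|_2&\le C\eps\rho^{-\beta/2}\big([\chi_z]_\rho(y)+\eta\big)[\psi]_t(z).\label{off}
\end{align}

\emph{Step 4: averaging.} Let $\mu(dy)=G_{t'}(x-y)dy$, so that $P_tY_t(x)=\int P_\rho Y_t\,d\mu$. By (c), $\int[\psi]_t^2\,d\mu\le C[\psi]_t^2(x)$. By (a), for every $z$,
\[
\int[\chi_z]_\rho^2\,d\mu\le Ct^{-d/2}\ell^d=CL^{-5d}\le C\eta^2 .
\]
Apply Lemma \ref{div} to each component of $A$, and use \eqref{g1}, \eqref{diag} and \eqref{off}. We obtain
\[
\|P_tY_t(x)\|_2\le\Big(C_L\omega+C\eps L^{6\beta}\big(L^{-6}+C_L\eps\big)\Big)t^{-\beta/2}[\psi]_t(x).
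\]
The constants here do not depend on $\Lambda$ or $\omega$. Since $\beta<1$, we can choose $L$ with $CL^{6\beta-6}\le1/4$. Then take $\Lambda=1\vee2C_L$. Finally choose $\omega_0\le\eps_0/\Lambda$ with $CC_LL^{6\beta}\Lambda\omega_0\le1/4$. The factor in parentheses is then at most $\eps$, and $S(t,\eps)$ follows.
\end{proof}

\subsection{Consequences}

From now on $\omega\le\omega_0$ and $\eps=\Lambda\omega$. Thus \eqref{N}, \eqref{Y} and \eqref{Nsup} hold with $t=t_0$. Integrating $S(t,\eps)$ along a segment in $E$ and using (e), we get for $t\le t_0$
\begin{equation}\label{fd}
\ee\big\|P_t\big(\Phi(u_t^\varphi)-\Phi(u_t^{\varphi'})\big)\big\|_{L^2}^2\le C\eps^2t^{-\beta}\int_0^t\Big(\frac\theta t\Big)^\alpha\|P_\theta(\varphi-\varphi')\|_{L^2}^2\frac{d\theta}\theta .
\end{equation}

\begin{cor}\label{lip}
For every $T>0$,
\[
\ee\|J\psi\|_{X_T}^2\le C'\|\psi\|_{H^{-\alpha}}^2,\qquad \ee\|u^\varphi-u^{\varphi'}\|_{X_T}^2\le C'\|\varphi-\varphi'\|_{H^{-\alpha}}^2 .
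\]
Moreover, $\ee\|J_h\psi-\psi\|_{H^{-\alpha}}^2\to0$ as $h\to0$, uniformly in $\varphi$, in $\|\psi\|_\infty\le1$, and in the coefficients with given $K,\omega,r_0$.
\end{cor}

\begin{proof}
By \eqref{Y}, (e) and \eqref{sob}, $\ee\|Y_s\|_{H^{-\alpha-\beta}}^2\le Cs^{-\alpha-\beta}\|\psi\|_{H^{-\alpha}}^2$. So \eqref{energy} gives
\[
\ee\|N\|_{X_h}^2\le Ch^{1-\alpha-\beta}\|\psi\|_{H^{-\alpha}}^2,\qquad h\le t_0 .
\]
By \eqref{N} and (e), $\ee\|J_{t_0}\psi\|^2_{H^{-\alpha}}\le C'\|\psi\|^2_{H^{-\alpha}}$. Iteration in steps of length $t_0$ proves the first inequality. Integration along a segment proves the second.

The last display shows that $\ee\|P_\theta N_h\|_{L^2}^2\to0$ uniformly for each fixed $\theta$. By \eqref{Nsup}, this quantity is at most $C\theta^{-\alpha/2}$. Dominated convergence in \eqref{sob} and the bound $\|P_h\psi-\psi\|_{H^{-\alpha}}\le Ch^{\alpha/2}\|\psi\|_{L^2}$ finish the proof.
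\end{proof}

\begin{cor}\label{source}
After decreasing $\omega_0$, the following holds. Let $e$ be an eigenfunction of $\Delta$, let $\theta\le t_0$, and let $|\psi|\le KG_\theta(\cdot-x_0)$. Then $\ee\langle J_t\psi,e\rangle^2\le C'_e\,\theta^{-1/2}$ for $t\le T$.
\end{cor}

\begin{proof}
For a random function $h$ put $\mathfrak n_s(h)=\int(\ee[h]_s^2(x))^{1/2}dx$. Note that $\int(s^{-d/2}w_s)^{1/2}\le C$. By \eqref{N} and (a)--(c),
\[
\ee[N_s]_s^2\le C\eps^2[\psi]_s^2,\qquad \ee[J_s\psi]_s^2\le C[\psi]_s^2 .
\]
For $s\le\theta$ we have $[\psi]_s^2\le C\theta^{-d/2}w_\theta(\cdot-x_0)$, and so $\mathfrak n_s(J_s\psi)\le C$.

Suppose $s\le\tau/2\le r\le\tau$. Write $P_rh=G_{r-s/2}*P_{s/2}h$, and use Minkowski's inequality, (b), and $[G_{r-s/2}]_\tau^2\le C\tau^{-d/2}w_\tau$. This gives $\mathfrak n_\tau(P_rh)\le C\mathfrak n_s(h)$. By (d), also $\mathfrak n_\tau(h)\le C\mathfrak n_{\tau/2}(h)$.

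For $\theta<t\le t_0$, choose $s_i=2^is_0$ with $s_0\in(\theta/2,\theta]$ and $s_k=t$. For $1\le j\le k$,
\[
J_{s_j}\psi=P_{s_j-s_0}J_{s_0}\psi+\sum_{i<j}P_{s_j-s_{i+1}}(J_{s_i,s_{i+1}}-P_{s_i})J_{s_i}\psi .
\]
So the numbers $a_j=\mathfrak n_{s_j}(J_{s_j}\psi)$ satisfy $a_j\le C+C\eps\sum_{i<j}a_i$. If $1+C\eps\le2^{1/4}$, then $a_k\le C(1+C\eps)^k\le C\theta^{-1/4}$.

By (b), $\|\langle h,e\rangle\|_2\le C_e\mathfrak n_t(h)$. This proves the claim for $t\le t_0$. For $t>t_0$, use (e) and apply Corollary \ref{lip} from time $t_0$.
\end{proof}

\section{The distribution of the solution}

\subsection{An entropy bound}

To pass to Borel coefficients we need uniform absolute continuity. For a density $p$ on $\rr^m$, let $\Ent(p)=\int p\log p$ and $I(p)=\int|\nabla p|^2/p$.

\begin{proposition}\label{entropy}
Let $0<t_1\le1$, $T\ge2t_1$, and let $z$ be as in \eqref{z}. Let $(t,x)$ be uniform on $[t_1,T]\times\TT$ and independent of everything else. Then $z_t(x)$ has a density $p$ with $\Ent(p)\le C_{t_1,T}$.
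\end{proposition}

\begin{proof}
Let $\bar\ee$ be the expectation including $(t,x)$, and let $\NN(M,V)$ be the Gaussian density with mean $M$ and covariance $V$. For a large $L$ put
\[
\rho_j=t_1L^{-j},\qquad\ell_j=\rho_j^{\beta/2},\qquad M_j=P_{\rho_j}z_{t-\rho_j}(x).
\]
The function $f_r=\|G_r\|_\HH^2\asymp r^{\beta-1}$ is decreasing, and $v_j=\int_0^{\rho_j}f_r\,dr\asymp\ell_j^2$. Define symmetric matrices by
\[
Q_r\xi\cdot\xi=\|G_r(x-\cdot)Z_{t-r}^\top\xi\|_\HH^2,\qquad S_j=\frac1{v_j-v_{j+1}}\int_{\rho_{j+1}}^{\rho_j}Q_r\,dr,
\]
and $V_j=v_jS_{j-1}$ for $j\ge1$. Then $Q_r\xi\cdot\xi\asymp f_r|\xi|^2$. The upper bound is Lemma \ref{Hnorm}. The lower bound follows from coercivity, since the integral in \eqref{sob} is monotone on nonnegative functions. Fix $c\in(0,1)$ such that $V_j\ge3c\ell_j^2\,\mathrm{Id}$. Given $(t,x)$, the pair $(M_j,V_j)$ is $\FF_{t-\rho_j}$-measurable.

\emph{Step 1.} We show that $e_j^2:=\bar\ee|S_j-S_{j-1}|^2+\rho_j$ satisfies
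\begin{equation}\label{sq}
\sum_{j\ge1}e_j^2\le C_{L,t_1,T}.
\end{equation}
The argument is pathwise. Fix a unit vector $\xi$, let $h=Z^\top\xi$ on $[0,T]\times\TT$, and extend $h$ by zero in time. Let $q_\rho=|P_\rho h|^2$. For $r,\rho\in[\rho_{j+1},\rho_{j-1}]$,
\[
\big|f_r^{-1}Q_r\xi\cdot\xi-q_\rho(t-r,x)\big|^2\le Cf_r^{-1}\big\|G_r(x-\cdot)\big(h_{t-r}-P_\rho h_{t-r}(x)\big)\big\|_\HH^2 .
\]
By Lemma \ref{Hnorm} and Parseval's identity, the integral of the right side in $(t,x)$ is at most
\[
C_L\int\sum_{k\ne0}\min\{\rho_j|k|^2,(\rho_j|k|^2)^{-\nu}\}\,|\hat h_t(k)|^2\,dt .
\]
This is summable in $j$. Hence, up to square-summable errors in $L^2(dt\,dx)$, $(S_j-S_{j-1})\xi\cdot\xi$ equals the time convolution $n_j*q_\rho$, for any $\rho\in[\rho_j,\rho_{j-1}]$. Here $n_j$ is the difference of the normalized restrictions of $f_r$ to two adjacent intervals. It has mean zero and total variation at most $C_L/\rho_j$ as a function. So its Fourier transform is bounded by $C_L\,\mathfrak m(\rho|\zeta|)$, where $\mathfrak m(s)=s\wedge s^{-1}$.

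We average over $\rho$, and let $\tilde q_\rho(\zeta)$ be the Fourier transform in time. It remains to prove
\begin{equation}\label{carl}
\int_0^\infty\frac{d\rho}\rho\int_\rr\mathfrak m(\rho|\zeta|)\,\|\tilde q_\rho(\zeta)\|_{L^2}^2\,d\zeta\le C_T .
\end{equation}
We have $\partial_\rho q_\rho\le\Delta q_\rho$, and the Poisson semigroup in time preserves positivity. So for $s>0$, the function $W_\rho=e^{-s\rho|\partial_t|}q_\rho\ge0$ satisfies $\partial_\rho W\le(\Delta-s|\partial_t|)W$. Multiplying by $W$ and integrating gives
\[
\int_0^\infty d\rho\int_\rr s|\zeta|e^{-2s\rho|\zeta|}\|\tilde q_\rho(\zeta)\|_{L^2}^2\,d\zeta\le C_T .
\]
Integration over $s\in(0,1)$ yields \eqref{carl}. Polarization then gives \eqref{sq}.

\emph{Step 2.} Up to a drift bounded by $K\rho_j$, $M_{j+1}-M_j$ is the increment of a continuous martingale over $[t-\rho_j,t-\rho_{j+1}]$. Its bracket $\Gamma_s$ has terminal value $(v_j-v_{j+1})S_j$. Stop it when the least eigenvalue of $V_j-\Gamma_s$ reaches $2c\ell_{j+1}^2$. Let $M^*$ be $M_j$ plus the stopped increment, and let $V^*$ be the stopped value of $V_j-\Gamma_s$. It\^o's formula, applied to Fourier transforms, shows that
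\begin{equation}\label{mix}
\bar\ee\,\NN(M^*,V^*-\tau\,\mathrm{Id})=\bar\ee\,\NN(M_j,V_j-\tau\,\mathrm{Id}),\qquad 0\le\tau\le c\ell_{j+1}^2 .
\end{equation}
The unstopped terminal value of $V_j-\Gamma_s$ is $V_{j+1}+v_j(S_{j-1}-S_j)$. So stopping forces $|S_j-S_{j-1}|\ge1/C_L$, and has probability at most $C_Le_j^2$. After stopping, the rest of the martingale has conditional second moment at most $C\ell_j^2$. Therefore
\begin{equation}\label{par}
\bar\ee\big(\ell_j^{-2}|M^*-M_{j+1}|^2+\ell_j^{-4}|V^*-V_{j+1}|^2\big)\le C_Le_j^2 .
\end{equation}

\emph{Step 3.} Let $\mathsf d_\ell(p)=\sup_{|h|\le\ell}\|\sqrt p(\cdot+h)-\sqrt p\|_{L^2}$. Then
\begin{equation}\label{fisher}
\mathsf d_\ell(p)\le\ell\,I(p)^{1/2},\qquad I\big(p*\NN(0,\ell^2\,\mathrm{Id})\big)^{1/2}\le C\,\mathsf d_\ell(p)/\ell .
\end{equation}
The first inequality is clear. For the second take $\ell=1$, and put $\phi=\NN(0,\mathrm{Id})$, $R=\sqrt p$ and $\bar R=\sqrt{p*\phi}$. Then
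\begin{align*}
|\nabla(p*\phi)(a)|&=\Big|\int\big(R(a-h)^2-\bar R(a)^2\big)h\,\phi(h)\,dh\Big|\\
&\le2\bar R(a)\Big(\int|R(a-h)-\bar R(a)|^2|h|^2\phi(h)\,dh\Big)^{1/2}.
\end{align*}
It remains to use $|\bar R(a)-R(a)|^2\le\int|R(a-h)-R(a)|^2\phi(h)\,dh$ and $\|R(\cdot-h)-R\|_{L^2}\le(1+|h|)\mathsf d_1(p)$.

Put
\[
p_j=\bar\ee\,\NN(M_j,V_j),\qquad\tilde p_j=\bar\ee\,\NN(M_j,V_j-c\ell_j^2\,\mathrm{Id}),\qquad a_j=\mathsf d_{\ell_j}(\tilde p_j).
\]
The squared Hellinger distance is jointly convex. So by \eqref{mix} and \eqref{par}, $\tilde p_{j+1}$ is within Hellinger distance $C_Le_j$ of $\tilde p_j*\NN(0,c(\ell_j^2-\ell_{j+1}^2)\mathrm{Id})$. Hence \eqref{fisher} gives
\[
a_{j+1}\le CL^{-\beta/2}a_j+C_Le_j .
\]
Fix $L$ so that $CL^{-\beta/2}\le1/2$. Then $\sum_ja_j^2\le C_{t_1,T}$ by \eqref{sq}.

By \eqref{mix} and \eqref{par} again, $W_2(p_j,p_{j+1})\le C\ell_je_j$. The HWI inequality with zero curvature \cite{OV} and \eqref{fisher} give
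\[
\Ent(p_{j+1})-\Ent(p_j)\le I(p_{j+1})^{1/2}W_2(p_j,p_{j+1})\le Ca_{j+1}e_j .
\]
Since $p_1$ is bounded, $\sup_j\Ent(p_j)\le C_{t_1,T}$. The $p_j$ converge weakly to the law of $z_t(x)$ and have bounded second moments. Lower semicontinuity of the entropy completes the proof.
\end{proof}

Let $\Phi_r=(\sigma_r,\omega b_r)$ be the convolution of $\Phi$ with a standard mollifier supported in the ball of radius $r$. Mollification preserves (C1) and (C2). Densities with bounded entropy and bounded second moments are uniformly integrable, and $\Phi_r\to\Phi$ almost everywhere. As $t_1$ is arbitrary, we conclude that for fixed $\varphi$ and $T$,
\begin{equation}\label{lusin}
\lim_{r\to0}\ \sup_z\ \ee\int_0^T\|\Phi_r(z_t)-\Phi(z_t)\|_{L^2}^2\,dt=0 .
\end{equation}
The supremum is over all fields \eqref{z} and their uniform limits in probability, which inherit the entropy bound.

\subsection{A small ball estimate}

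Let $\pi_r(a)=r^{-m}(1+|a|/r)^{-m-1}$ for $a\in\rr^m$.

\begin{lemma}\label{ball}
For each $\eta\in(0,1)$ there is $\omega_\eta>0$, depending also on $d,m,\kappa,K$, such that the following holds when $\omega\le\omega_\eta$. Let $z$ be as in \eqref{z} with $Z_s=\sigma^{(s)}(z_s)$, where the $\sigma^{(s)}$ are deterministic and satisfy (C1) and (C2) with the same $r_0$. Then for $\varrho\le t\wedge t_0$, $r\le\varrho^{\beta/2}$ and Borel $g\ge0$,
\[
\ee\,(g*\pi_r)(z_t(x))\le C_\eta\,r^{-\eta}\varrho^{-m}\sup(g*\pi_1).
\]
\end{lemma}

\begin{proof}
For a large $L$, let $\ell_j=\varrho^{\beta/2}L^{-j}$, $s_j=t-\ell_j^{2/\beta}$ and $M_j=P_{t-s_j}z_{s_j}(x)$. Write $M_{j+1}-M_j=\Gamma+R$, where $\Gamma$ is the stochastic integral with $Z_s$ replaced by $\sigma^{(s)}(P_{s-s_j}z_{s_j})$.

Condition on $\FF_{s_j}$. Then $\Gamma$ is centered Gaussian with covariance comparable to $\ell_j^2\,\mathrm{Id}$. By \eqref{osc} and $t_0\le\omega^2$, we have $\|R\|_2\le C\omega\ell_j$. On $\{|R|\le\ell_{j+1}\}$ we use
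\[
\pi_{\ell_{j+1}}(M_{j+1}-a)\le C\pi_{\ell_{j+1}}(M_j+\Gamma-a).
\]
The complement has probability at most $C(\omega L)^2$, and there we use
\[
\pi_{\ell_{j+1}}(M_{j+1}-a)\le L^m\pi_{\ell_j}(M_j-a)(1+|\Gamma+R|/\ell_j)^{m+1}.
\]
With Cauchy--Schwarz and Burkholder's inequality we get
\[
\ee\,\pi_{\ell_{j+1}}(M_{j+1}-a)\le C(1+\omega L^{m+1})\,\ee\,\pi_{\ell_j}(M_j-a).
\]
Choose $L$ with $2C\le L^\eta$, and let $\omega_\eta=L^{-m-1}$. If $\ell_{j+1}<r\le\ell_j$, then \eqref{incr} and iteration give
\[
\ee\,\pi_r(z_t(x)-a)\le C_\eta\ee\,\pi_{\ell_j}(M_j-a)\le C_\eta r^{-\eta}\ee\,\pi_{\ell_0}(M_0-a).
\]
Finally $\pi_{\ell_0}\le\varrho^{-m}\pi_1$. Integrate against $g(a)\,da$.
\end{proof}

\section{Strong solutions and the transportation inequality}

\subsection{The main results}

\begin{theorem}\label{main1}
Let $d\ge3$, assume $(H_\kappa)$ and (C1), and let $0<\alpha<(\kappa\wedge1)/2$. There is $\omega_0=\omega_0(d,m,\kappa,K,\alpha)>0$ such that, if (C2) holds with $\omega=\omega_0$, then \eqref{SPDE} has a family of strong solutions $u^\varphi$, $\varphi\in E$, with the following properties. For every $T>0$,
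\[
\ee\|u^\varphi-u^{\varphi'}\|_{X_T}^2\le C'\|\varphi-\varphi'\|_{H^{-\alpha}}^2,
\]
and the law $P^\varphi$ of $u^\varphi$ on $X_T$ satisfies
\[
W_2^2(Q,P^\varphi)\le2C'H(Q|P^\varphi)\qquad\text{for all probability measures $Q$ on }X_T .
\]
The constant $C'$ depends only on $d,m,\kappa,K,\alpha,r_0$ and $T$.
\end{theorem}

\begin{theorem}\label{main2}
Let $d\ge3$, and assume $(H_\kappa)$, (C1) and (C3). There is $\omega_1=\omega_1(d,m,\kappa,K,\gamma)>0$ such that pathwise uniqueness holds for \eqref{SPDE} if (C2) holds with $\omega=\omega_1$.
\end{theorem}

For H\"older coefficients the smallness conditions are automatic.

\begin{cor}
Let $d\ge3$, assume $(H_\kappa)$ and (C1), and let $\sigma,b$ be globally H\"older continuous of any positive order. Then the system \eqref{SPDE} has a pathwise unique strong solution. It satisfies both inequalities of Theorem \ref{main1} for every $\alpha\in(0,(\kappa\wedge1)/2)$.
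\end{cor}

\subsection{The proof of Theorem \ref{main1}}

We use the completed filtration of $F$. Let $\Phi^n=(\sigma^n,\omega b^n)=\Phi_{2^{-n}}$. Let $u^n$ be the corresponding solution and $J^n$ its linearization. In Step 1, constants may also depend on $\varphi$, $t$ and $e$.

\emph{Step 1: compactness.} Fix $\varphi$, $t$ and an eigenfunction $e$ of $\Delta$. We show that $\Xi_n=\langle u_t^n,e\rangle$ is relatively compact in $L^2(\Omega)$. Put
\[
l_s^n(g)=\big\langle J^n_{s,t}(\sigma^n(u_s^n)g),e\big\rangle .
\]
Let $\{e_k\}$ be the real trigonometric orthonormal basis of $L^2(\TT;\rr^m)$, with the component index suppressed. By \eqref{mall},
\[
\|D\Xi_n\|_{CM}^2=\int_0^t\sum_k\lambda_k\,l^n_s(e_k)^2\,ds .
\]
Apply Corollary \ref{source} to $\sigma^n(u^n_s)G_\theta(\cdot-x)\xi$ for coordinate vectors $\xi$, and integrate in $x$. This gives
\[
\sum_ke^{-8\pi^2\theta|k|^2}\,\ee\,l^n_s(e_k)^2\le C'\theta^{-1/2}.
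\]
So $\sum_{|k|\le R}\ee\,l_s^n(e_k)^2\le C'R$ for $R\ge1$. Since $d-\kappa>1$, the $\Xi_n$ are bounded in $\mathbb D^{1,2}$, and
\begin{equation}\label{tail}
\sup_{n,s}\sum_{|k|>R}\lambda_k\,\ee\,l_s^n(e_k)^2\le C'R^{1+\kappa-d}\longrightarrow0 .
\end{equation}

Now fix $k$ and let $\psi_s=\sigma^n(u_s^n)e_k$. By Corollary \ref{lip},
\[
\ee|l_s^n(e_k)-l_{s+h}^n(e_k)|^2\le C'\ee\|J^n_{s,s+h}\psi_s-\psi_s\|_{H^{-\alpha}}^2+C'\ee\|\psi_s-\psi_{s+h}\|_{L^2}^2 .
\]
After integration in $s$, both terms tend to zero with $h$, uniformly in $n$. For the first term this is Corollary \ref{lip}. For the second, \eqref{lusin} lets us replace $\sigma^n$, for large $n$, by a fixed smooth $\sigma_r$. We then use the uniform H\"older bounds on $u^n_t-P_t\varphi$.

Let $\Pi$ be the projection onto the Cameron--Martin directions that have frequencies $|k|\le R$ and are piecewise constant on a time grid in $[0,t]$. By \eqref{tail} and the last paragraph, $\sup_n\ee\|(1-\Pi)D\Xi_n\|_{CM}^2$ can be made arbitrarily small. By the Gaussian Poincar\'e inequality, the $\Xi_n$ are then uniformly close to their conditional expectations given the finitely many coordinates in the range of $\Pi$. These conditional expectations are bounded in a finite-dimensional Gaussian Sobolev space, which embeds compactly in $L^2$. This proves the relative compactness.

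\emph{Step 2: the limit.} Choose a subsequence along which $\langle u_t^n,e_k\rangle$ converges in $L^2(\Omega)$ for all $k$, all rational $t$, and all $\varphi$ in a countable dense subset of $E$. By Corollary \ref{lip}, the convergence extends to all $\varphi\in E$. By the uniform H\"older bounds, $u^n$ converges in probability, uniformly on each $[0,T]\times\TT$, to a continuous adapted field $u^\varphi$.

By \eqref{lusin}, $\Phi^n(u^n)\to\Phi(u^\varphi)$ in $L^2(\Omega\times[0,T]\times\TT)$. By Lemma \ref{Hnorm}, we can pass to the limit in the mild equation. So $u^\varphi$ is a strong solution. The Lipschitz estimate follows from Corollary \ref{lip} and Fatou's lemma.

\emph{Step 3: the transportation inequality.} Let $H(Q|P^\varphi)<\infty$, and put $d\qq=\frac{dQ}{dP^\varphi}(u^\varphi)\,d\pp$. We use the Girsanov representation of \cite{DGW} and \cite[Lemma 3.1]{SW}, which applies to any density measurable with respect to the noise. It gives a predictable $\KK$-valued process $g$ such that $\tilde F=F-g$ is a noise of the same type under $\qq$, and
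\[
H(Q|P^\varphi)=\frac12\,\ee^\qq\int_0^T\|g_s\|_\KK^2\,ds .
\]
Under $\qq$, the field $u^n$ solves its equation with noise $\tilde F$ and the extra drift $\sigma^n(u^n)g$.

Fix $n$. Let $v^{(s)}$ equal $u^n$ up to time $s$, and afterwards solve the same equation without the extra drift. Then $v^{(T)}=u^n$, and $v^{(0)}$ has under $\qq$ the law that $u^n$ has under $\pp$.

Let $D=v^{(s+h)}-v^{(s)}$ and $\mathcal E=\ee^\qq\int_s^{s+h}\|g_r\|_{L^2}^2\,dr$. By Lemma \ref{Hnorm}, the quantity $M=\sup_{t\le s+h}\ee^\qq\|D_t\|_{L^2}^2$ satisfies
\[
M\le2K^2h\mathcal E+C_nh^\beta M.
\]
By \eqref{energy}, the part of $\ee^\qq\|D\|_{X_T}^2$ coming from $[s,s+h]$ is at most $Ch\mathcal E+C_nhM$. By Corollary \ref{lip}, the part coming from later times is at most $C'M$. So for $h$ small, depending on $n$,
\[
\ee^\qq\|v^{(s+h)}-v^{(s)}\|_{X_T}^2\le C'h\,\mathcal E,
\]
with $C'$ independent of $n$. Sum over a grid of $T/h$ intervals and use Cauchy--Schwarz:
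\[
\ee^\qq\|u^n-v^{(0)}\|_{X_T}^2\le C'T\,\ee^\qq\int_0^T\|g_s\|_{L^2}^2\,ds\le C'H(Q|P^\varphi).
\]
This bounds the squared Wasserstein distance between the laws of $u^n$ under $\qq$ and under $\pp$. Along the subsequence, these laws converge weakly to $Q$ and $P^\varphi$. Lower semicontinuity of $W_2$ completes the proof. \qed

\subsection{The proof of Theorem \ref{main2}}

Take $\alpha=(\kappa\wedge1)/4$, $\omega\le\omega_0$ and $\eps=\Lambda\omega$. Let $u$ be any solution. Start the equation with coefficients $\Phi^n$ at time $(t-\tau)_+$ from $u_{(t-\tau)_+}$, and call its value at time $t$ $v_t^{n,\tau}$. Put
\begin{align*}
\mathsf e(\tau,\theta)&=\limsup_n\int_0^T\ee\|P_\theta(u_t-v_t^{n,\tau})\|_{L^2}^2\,dt,\\
\mathsf y(\tau,\rho)&=\limsup_n\int_0^T\ee\big\|P_\rho\big(\Phi(u_t)-\Phi^n(v_t^{n,\tau})\big)\big\|_{L^2}^2\,dt,
\end{align*}
and $\vartheta(\tau)=\sup_{\rho\le\tau}\mathsf y(\rho,\rho)^{1/2}$. We show that $\vartheta$ decays at zero faster than a nonzero $\vartheta$ could.

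\emph{Step 1: slow growth.} Let $\tau\le t_0$. By \eqref{point}, a shift in $t$, and Fatou's lemma,
\begin{equation}\label{u1}
\mathsf e(\tau,\theta)\le C\int_0^\tau r^{-d/2}\int_0^r\rho^{\nu-1}\mathsf y(s,\rho)\,d\rho\,ds,\qquad r=\tau-s+\theta .
\end{equation}
Let $\rho\le s/2$. For $t\le\rho$ we have $v_t^{n,\rho}=v_t^{n,s}$. For $t>\rho$, these are the values of two solutions started at time $t-\rho$, from $u_{t-\rho}$ and from $v_{t-\rho}^{n,s-\rho}$. So \eqref{fd} gives
\begin{equation}\label{u2}
\mathsf y(s,\rho)^{1/2}\le\mathsf y(\rho,\rho)^{1/2}+C\eps\rho^{-\beta/2}\Big(\int_0^\rho\Big(\frac\theta\rho\Big)^\alpha\mathsf e(s-\rho,\theta)\frac{d\theta}\theta\Big)^{1/2}.
\end{equation}

Let $M=\sup_{\theta\le s\le\tau}s^{-\beta}(\theta/s)^{\alpha/2}\mathsf e(s,\theta)$, which is finite by \eqref{incr}. Since $\mathsf y(s,\cdot)$ is non-increasing, \eqref{u2} gives, for all $s\le\tau$ and $\rho>0$,
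\[
\mathsf y(s,\rho)\le C\big(\vartheta(\tau/2)^2+\eps^2M\big)\Big(\frac s{\rho\wedge s}\Big)^{\beta+\alpha/2}.
\]
Inserting this in \eqref{u1} and using \eqref{int}, we get $M\le C(\vartheta(\tau/2)^2+\eps^2M)$. For small $\eps$, therefore, $M\le C\vartheta(\tau/2)^2$. Now use $\mathsf y(s,s)\le\mathsf y(s,s/2)$ and \eqref{u2} with $\rho=s/2$. This yields
\begin{equation}\label{u3}
\vartheta(\tau)\le(1+C\eps)\,\vartheta(\tau/2),\qquad\tau\le t_0 .
\end{equation}

\emph{Step 2: polynomial decay.} In this step $C'$ may also depend on the constants in (C3). Let $g_r(a)$ be the average of $|\Phi(a+h)-\Phi(a)|$ over $|h|\le2r$. Then
\[
|\Phi_r-\Phi_{r/2}|\le Cg_r*\pi_r,\qquad\sup(g_r*\pi_1)\le C'r^\gamma .
\]
For small $\rho$, choose a dyadic number $r_*\asymp\rho^{\beta/4}$, and put $\varrho=r_*^{\gamma/(4m)}$. Assume $\omega\le\omega_\eta$ with $\eta=\gamma/4$. Let $z$ be either $u$, or the field which follows $u$ until time $(t-\rho)_+$ and the equation with coefficients $\Phi^n$ afterwards. For $t\ge\varrho$, Lemma \ref{ball} gives
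\[
\sum_{r\le r_*\text{ dyadic}}\ee|\Phi_r-\Phi_{r/2}|(z_t(x))\le C'r_*^{\gamma/2}.
\]
By \eqref{lusin}, we may thus replace both $\Phi(u_t)$ and $\Phi^n(v_t^{n,\rho})$, for large $n$, by the corresponding values of $\Phi_{r_*}$. The error in $L^1(\Omega\times[0,T]\times\TT)$ is at most $C'(\varrho+r_*^{\gamma/2})$.

The function $\Phi_{r_*}$ has Lipschitz constant at most $C/r_*$, and $\ee|u_t-v_t^{n,\rho}|\le C\rho^{\beta/2}$ by \eqref{incr}. Since $\Phi$ is bounded,
\[
\mathsf y(\rho,\rho)\le C'\big(\varrho+r_*^{\gamma/2}+\rho^{\beta/2}/r_*\big).
\]
Hence $\vartheta(\rho)\le C'\rho^{\beta\gamma/(32m)}$.

\emph{Step 3: conclusion.} Take $\omega_1$ small enough for the previous steps, and such that $1+C\eps<2^{\beta\gamma/(32m)}$ in \eqref{u3}. Then
\[
\vartheta(t_0)\le(1+C\eps)^k\vartheta(2^{-k}t_0)\longrightarrow0\qquad\text{as }k\to\infty .
\]
So $M=0$, that is, $\mathsf e(t_0,\theta)=0$ for $\theta\le t_0$.

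Suppose that two solutions $u,u'$ with the same noise agree on $[0,jt_0]$. For $t\le(j+1)t_0$ they have the same approximations $v_t^{n,t_0}$. Hence $P_\theta(u_t-u'_t)=0$ for almost every such $t$. As $P_\theta$ is injective and the solutions are continuous, they agree on $[0,(j+1)t_0]$. Induction on $j$ completes the proof. \qed

\section{Appendix}

Here $|x|$ is the distance to $0$ in $\TT$, and $w_0*$ denotes the identity. For $t\le4$ the Gaussian bounds give $G_t+\sqrt t\,|\nabla G_t|\le Cw_t$. Also $\int w_t\asymp1$ and $w_{t/2}\asymp w_t$. Splitting the convolution at $|z|=|x|/2$ shows that $w_\rho*w_t\le Cw_t$ for $\rho\le t$.

\begin{lemma}\label{weights}
Let $0<t\le1$.
\begin{itemize}
\item[(a)] $[h]_t^2\le Cw_t*|h|^2$.
\item[(b)] $|P_sh|+\sqrt t\,|\nabla P_sh|\le C[h]_t$ for $t/4\le s\le4t$.
\item[(c)] If $s\le t$, $0\le\rho\le4t$ and $\rho\vee s\ge t/4$, then
\[
P_\rho[h]_s^2+w_\rho*[h]_s^2\le C(t/s)^\alpha[h]_t^2 .
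\]
\item[(d)] $[h]_t\le C[h]_{t/2}$, and $[h]_t(x)\le C[h]_t(y)$ for $|x-y|\le\sqrt t$.
\item[(e)] We have
\[
\int[h]_t^2\,dx\asymp\int_0^t\Big(\frac\theta t\Big)^\alpha\|P_\theta h\|_{L^2}^2\frac{d\theta}\theta\le Ct^{-\alpha}\|h\|_{H^{-\alpha}}^2 .
\]
For fixed $t$, the norms $[h]_t(x)$ are equivalent to $\|h\|_{H^{-\alpha}}$, uniformly in $x$.
\end{itemize}
\end{lemma}

\begin{proof}
Part (a) follows from $|P_\theta h|^2\le P_\theta|h|^2$. For (b), Cauchy--Schwarz bounds the square of the left side by $Cw_t*|P_\theta h|^2$ for every $\theta\in[t/16,t/8]$, and we average over $\theta$. Part (c) follows from $w_\rho*w_s\le Cw_t$.

In the first assertion of (d), the range $\theta\le t/2$ is immediate, and the range $\theta>t/2$ is covered by (b) and (c). The second assertion holds because $w_t(x-\cdot)\le Cw_t(y-\cdot)$. Part (e) follows from \eqref{sob}, since for fixed $t$ the weight $w_t$ is bounded above and below on $\TT$.
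\end{proof}

\end{document}
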